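# When Few Triangle Inequalities Determine the Small Distances under Many Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Must-link and can't-link constraints can be propagated by finding the metric closest to an initial metric that puts must-linked pairs at distance at most $U$ and can't-linked pairs at distance at least $L$. Biswas and Jacobs showed that, with one constraint, a small sample of triangle inequalities determines all small distances in the solution. We extend this to any number of constraints. For $C$ can't-links and no must-links, their own sample of $O(nC)$ inequalities returns every small final distance exactly, where $n$ bounds the number of close neighbors of a point. With $M$ must-links joining groups of at most $q$ points, $O(nq^2(M+qC))$ inequalities suffice when $U=0$, however many points there are, and both terms are necessary. This requires consistent constraints and a condition on $L$ that holds, for example, when $L$ is at least the initial diameter. For $U>0$, if also no must-linked pair starts closer than $U$, we give an error bound for this sample and a larger sample that is exact. Lower bounds show that the restrictions on $U$ and $L$ cannot simply be dropped.

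## 1 Introduction

In constrained clustering, some pairs of images are known to belong to the same category and some to different categories. This information is more useful if it also changes the distances of the other pairs. Biswas and Jacobs [1] let the triangle inequality carry it. Their quadratic program (QP) changes the initial distances as little as possible, subject to the pairwise constraints and all $\Theta(N^3)$ triangle inequalities on $N$ images. Their fast method, DistLQP, keeps only the triangles that have a constrained side and a nearest neighbor side. They prove that DistLQP reproduces the small distances of the full QP when the input is a metric and there is a single constraint.

Applications use thousands of constraints, and constraints interact. As an example, take four images with must-links $ab$ and $ce$, both required to have length zero. Let the initial distance of $ac$ be $2$, let all others be $3$, and call a distance small if it is at most $2.8$. The full QP gives all four distances between $\{a,b\}$ and $\{c,e\}$ the small value $2.75$. DistLQP never examines $be$ and leaves it at $3$. So the guarantee already fails for two constraints.

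Our main contribution is a guarantee for any number of constraints, with samples whose size is bounded independently of $N$. We always assume that the input is a metric. With can't-links alone, DistLQP needs no change and no further assumption. With must-links, we enlarge the sample along the groups that they connect. For consistent constraints, the new sample gives the small final distances exactly if must-linked pairs are merged ($U=0$) and the can't-link bound satisfies condition (A2) below. That condition is unnecessary if the objective also charges for changes to constrained pairs. Under (A1) and (A2) we also treat $U>0$, approximately with the same sample and exactly with a larger one.

We then prove lower bounds that apply to every way of choosing triangle inequalities. They show that both terms in our sample size for $U=0$ are needed. They also show that, without (A2), two constraints can force a sample of size $\Omega(N)$.

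## 2 Related Work

The closest work is [1], whose theorem is the one-constraint case of ours (Corollary 1). We know of no earlier extension of it to several constraints. Closing must-links under transitivity is standard [14], and the authors of [6] propagate must-links by shortest paths.

The underlying problem is metric nearness [2]. Large instances have been solved by projection [13], active set [11] and constraint generation [12] methods. These compute the whole solution and must check the omitted inequalities. The authors of [10] note that $\binom N2$ tight constraints certify a vertex solution of the related correlation clustering program. In [3], $\ell_1$ metric nearness is shown to approximate the sparsest repair within a constant factor. For Lipschitz regression, the authors of [8] determine when the initially violated constraints suffice. Our samples are fixed before anything is solved and may omit almost all violated inequalities. Their solutions need not be metrics, yet are correct on the small distances.

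Our proofs use several known ideas. Splitting a cycle inequality along a chord is common in metric repair [4]. Our exchange argument is of the kind behind the threshold theorem for isotonic regression [5]. Our error estimate resembles the bound for approximately balanced edge loads in [9, Theorem 3.1], and we obtain it from a differential inequality in the style of Herbst's argument [7].

## 3 Our Approach

Section 3.1 defines the QP and our assumptions, Section 3.2 constructs the samples, and Section 3.3 states their guarantees.

### 3.1 Problem Formulation

Let $V$ be a set of $N$ points. Vectors are indexed by unordered pairs of distinct points. A *metric* is a nonnegative vector obeying all triangle inequalities. We are given an initial metric $d$, disjoint sets $\mathcal M$ and $\mathcal C$ of must-links and can't-links, and bounds $U\ge0$ and $L>0$. Write $M=|\mathcal M|$ and $C=|\mathcal C|$, with $M+C\ge1$. Pairs outside $\mathcal M\cup\mathcal C$ are *free*. For a set $\mathcal T$ of triangle inequalities, $Q(\mathcal T)$ is the program

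$$
\begin{aligned}
\text{minimize}\quad & f(x)=\tfrac12\sum_{p\text{ free}}(x_p-d_p)^2\\
\text{subject to}\quad &(i)\ x_p\le U\quad(p\in\mathcal M),\qquad (ii)\ x_p\ge L\quad(p\in\mathcal C),\\
&(iii)\ \text{the inequalities in }\mathcal T,\qquad (iv)\ x\ge0 .
\end{aligned}\tag{1}
$$

The free coordinates of an optimum are unique. We denote them by $d_F$ when $\mathcal T$ contains all triangle inequalities, and by $d'_F$ when $\mathcal T$ is a sample. The pairwise constraints are hard in both programs. That is, the slack variables of DistLQP are zero, as they are for sufficiently large penalties.

A *group* is a connected component of $(V,\mathcal M)$, and a *component* is a connected component of $(V,\mathcal M\cup\mathcal C)$. Let $q$ and $r$ be their respective largest sizes, so $q\le r\le M+C+1$. For groups $A$ and $B$, the *block* $[A,B]$ is the set of pairs with one end in $A$ and the other in $B$. It is *diagonal* if $A=B$. *Wide blocks* are defined in the same way from components. We use two assumptions.

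- **(A1)** No can't-link lies inside a group, and $d_p\ge U$ for every must-link $p$.
- **(A2)** On each block that contains a can't-link, $\max(d_p,L)$ is constant.

For $U=0$, (A1) says only that the constraints are consistent. Condition (A2) holds automatically if $M=0$, if $C=0$, if no must-link shares a point with a can't-link, or if $L\ge\max_p d_p$.

### 3.2 Group Based QP

Fix a threshold $t\ge0$, and call a distance *small* if it is at most $t$. Let $n\ge1$ be such that each point has small initial distance to at most $n$ others. A block or wide block is *near* if it is diagonal or contains a small initial distance.

For a constrained pair $ab$ and a third point $v$, define the *link inequalities*

$$
\begin{aligned}
\text{pull:}\quad&x_{av}\le x_{ab}+x_{bv},\quad x_{bv}\le x_{ab}+x_{av}&&(ab\in\mathcal M),\\
\text{push:}\quad&x_{ab}\le x_{av}+x_{bv}&&(ab\in\mathcal C,\ d_{ab}\le L).
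\end{aligned}
$$

Each is labeled by $ab$ and $v$, and its *legs* are $av$ and $bv$. Let $\mathcal L$ be the set of all link inequalities. The two legs always lie in the same wide block. They lie in the same block for a pull inequality, and in different blocks for a push inequality.

The **group sample** $\mathcal S$ is built as follows.

1. Take every push inequality that has a leg in a near block.
2. Call a block *covered* if it is near or contains a leg of an inequality taken in step 1.
3. Fix a spanning tree of must-links in each group. Take every pull inequality of a tree edge whose legs lie in a covered block.

These steps are not iterated. The sample follows can't-links for one step only, even if they connect the whole dataset.

The **wide sample** $\mathcal W\supseteq\mathcal S$ consists of all link inequalities whose legs lie in a near wide block.

### 3.3 Theoretical Analysis

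For one constraint, the theorem of [1] gives four properties of a pair $p$.

I. If $d_p>t$ and $d_F(p)>t$, then $d'_F(p)>t$.

II. If $d_p>t$ and $d_F(p)\le t$, then $d'_F(p)=d_F(p)$.

III. If $d_p\le t$ and $d_F(p)>t$, then $d'_F(p)=d_F(p)$.

IV. If $d_p\le t$ and $d_F(p)\le t$, then $d'_F(p)=d_F(p)$.

Our main theorem allows any number of constraints. All proofs are in the supplementary material that follows the references.

**Theorem 1.** *Let $d$ be a metric and assume (A1) and (A2). Then*

$$|\mathcal S|\le4nq^2(M+4qC),\qquad|\mathcal W|\le4nr^2(M+C),$$

*and the following hold for every free pair $p$.*

*(a) Let $U=0$ or $M=0$, and let $\mathcal S\subseteq\mathcal T\subseteq\mathcal L$. If either $d_F(p)$ or $d'_F(p)$ is small, the two are equal. Thus I, II and IV hold, and in case III the distance $d'_F(p)$ exceeds $t$.*

*(b) For any $U$, if $\mathcal W\subseteq\mathcal T\subseteq\mathcal L$, then I–IV all hold.*

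*(c) For any $U$, if $\mathcal T=\mathcal S$, then*

$$\bigl|\min(d_F(p),t)-\min(d'_F(p),t)\bigr|\le16\sqrt{qU(L+qU)\ln(2r)}.$$

Part (a) places no limit on the degrees or component sizes of the can't-link graph. The next statement applies it to the original algorithm and recovers the theorem of [1].

**Corollary 1.** *Let $d$ be any metric, and let $\mathcal T\supseteq\mathcal S$ consist of inequalities on triangles that have a constrained side. If $M=0$, the conclusion of Theorem 1(a) holds. If $M+C=1$, then I–IV hold. In both cases this applies to DistLQP whenever its neighbor graph contains all pairs with small initial distance.*

Condition (A2) is needed at $U=0$ only because (1) leaves the constrained pairs out of the objective.

**Corollary 2.** *Let $d$ be any metric, let $U=0$, let $L$ be arbitrary, and suppose no can't-link lies inside a group. Let $x^*$ minimize the sum of $(x_p-d_p)^2$ over all pairs, among metrics satisfying the pairwise constraints. Form $\bar d$ by averaging $d$ over each off-diagonal block and putting zero on diagonal blocks. The group sample for $\bar d$ has at most $4nq^2(M+4qC)$ inequalities, with $n$ still measured in $d$. The solution of (1) for this sample and input $\bar d$ equals $x^*$ on every free pair where either is small.*

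## 4 Lower Bounds

In this section $\mathcal T$ is any set of triangle inequalities. It may be chosen with knowledge of $d_F$.

**Theorem 2.** *There are instances with a metric input and the following properties. Those in (a)–(c) satisfy (A1) and (A2), and those in (d) satisfy (A1).*

*(a) Let $U=0$ and $n\ge1$. For each $q\ge2$ there is an instance with $C=0$ where II and IV require $|\mathcal T|\ge nq^2M/6$. For all $q,k\ge1$ there is one with $C=k^2$ and $M=(q-1)(nq+2)k$ where they require $|\mathcal T|\ge nq^3C/3$.*

*(b) For $M=0$, $n=1$ and each even $C\ge4$, property III can require $|\mathcal T|\ge C^2/12$.*

*(c) For $M=n=1$, $L=6$, each rational $U\in(0,\frac12]$ and each even $C\ge4$, property IV can require $|\mathcal T|\ge C^2/12$.*

*(d) For $U=0$, $M=C=n=1$ and each $N\ge8$, property IV can require $|\mathcal T|\ge N-4$.*

### 4.1 Discussion of Results

- **Sample size.** By (a), neither term in the bound on $|\mathcal S|$ can be reduced by more than a constant factor.
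- **Distances that become large.** By (b), no sample of the size of $\mathcal S$ can give the exact value in case III in general.
- **Positive $U$.** By (c), one must-link with an arbitrarily small positive bound can rule out exactness at this size. This is why Theorem 1 either enlarges the sample or allows an error. We do not claim that its error bound is sharp.
- **The bound $L$.** By (d), without (A2) no bound in terms of $n$, $M$ and $C$ is possible for objective (1). The experiments in [1] set $L$ to a fraction of the diameter, so they need not satisfy (A2). Corollary 2 covers such $L$, for $U=0$ and the modified objective.

## 5 Conclusion

For a metric input satisfying (A1) and (A2), the small learned distances are determined by a set of triangle inequalities whose size is bounded independently of the number of points. For $U=0$, with $n$ and $q$ bounded, this size is linear in the number of constraints. For can't-links alone, the sample of DistLQP already suffices. Inputs that are only approximately metric remain to be studied.

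## Supplementary Material

Sections A–C assume that $d$ is a metric and that (A1) and (A2) hold.

### A A Program with Two Variables per Constraint

For $\mathcal T\subseteq\mathcal L$, obtain $R(\mathcal T)$ from $Q(\mathcal T)$ by replacing $x_{ab}$ with its bound in each link inequality labeled by $ab$. The pull and push constraints then have the forms

$$x_{av}-x_{bv}\le U,\qquad x_{av}+x_{bv}\ge L .$$

This is a relaxation of $Q(\mathcal T)$, and it splits into independent problems, one per wide block. All our programs are feasible, since the metric that is $0$ inside groups and $L$ between groups satisfies every constraint. Their optima exist, because each projects the free part of $d$ onto a polyhedron.

Call $x$ *pinned* if $x_p=U$ on $\mathcal M$ and $x_p=\max(d_p,L)$ on $\mathcal C$.

**Lemma 1.** *$R(\mathcal T)$ has a unique pinned optimum $x^{\mathcal T}$, and it is optimal for $Q(\mathcal T)$.*

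*Proof.* Take an optimum and raise each must-link coordinate to $U$. A pull constraint $x_p-x_{p'}\le U$ with $p$ raised still holds, because $x_{p'}\ge0$. No other constraint is harmed.

Next consider a block containing a can't-link. By (A2), either $d\le L$ on it, or $d$ is a constant greater than $L$ on it. On this block, replace $x$ by $\min(x,L)$ in the first case and by $d$ in the second. Pull constraints survive because both legs lie in one block. Push constraints survive because every changed coordinate is still at least $L$. The block contains no must-link, and $f$ does not increase.

We now have a pinned optimum, which is unique since the free coordinates are. At a pinned point, the constraints of $R(\mathcal T)$ and $Q(\mathcal T)$ coincide. ∎

**Lemma 2.** *Let $x=x^{\mathcal T}$.*

*(i) On a block that is not near, $x>t$.*

*(ii) Suppose $\mathcal T$ contains all pull inequalities of tree edges with legs in a block $\beta$. Then any two values of $x$ on $\beta$ differ by at most $2qU$. If $\beta$ is diagonal, then $x\le qU$ on it.*

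*Proof.* (i) Let $m>t$ be the minimum of $d$ on the block. The block contains no must-link, and its can't-links have $x_p\ge d_p\ge m$. Replacing $x$ by $\max(x,m)$ on the block preserves feasibility. It would strictly decrease $f$ if a free coordinate were below $m$.

(ii) In an off-diagonal block, move the two ends of a pair along their trees. Each of at most $2(q-1)$ steps changes $x$ by at most $U$. In a diagonal block, a tree path $u_0,u_1,\dots$ gives $x_{u_0u_1}=U$ and $x_{u_0u_{i+1}}\le x_{u_0u_i}+U$. ∎

### B Comparison with the Full QP

Write each triangle inequality as $\sigma(x)\le0$, where $\sigma(x)$ is its *long side* minus its two *short sides*. Identify $\sigma$ with its coefficient vector. Put $s_+=\max(s,0)$ and

$$g=g(x)=\sum_\sigma\sigma(x)_+\,\sigma,$$

where the sum is over all triangle inequalities.

**Lemma 3.** *If $x\ge0$ and $\tau(x)=x_{ik}-x_{ij}-x_{jk}\ge0$, then $\langle\tau,g\rangle\ge0$.*

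*Proof.* We have $\langle\tau,g\rangle=\sum_\sigma\sigma(x)_+\langle\tau,\sigma\rangle$. The term $\sigma=\tau$ is nonnegative. For the other two inequalities on $ijk$, the sum $\sigma(x)+\tau(x)$ is $-2x_{ij}$ or $-2x_{jk}$, so their terms vanish.

Every other nonzero term involves a side of $ijk$ and a fourth point $l$. Fix $l$. Five of its nine inequalities have inner product $1$ with $\tau$, and we call their values $\pi_m$. The other four have inner product $-1$, and we call their values $\nu_m$:

$$
\begin{aligned}
\pi_1&=x_{ik}-x_{il}-x_{kl},&\nu_1&=x_{il}-x_{ik}-x_{kl},\\
\pi_2&=x_{il}-x_{ij}-x_{jl},&\nu_2&=x_{kl}-x_{ik}-x_{il},\\
\pi_3&=x_{kl}-x_{jk}-x_{jl},&\nu_3&=x_{ij}-x_{il}-x_{jl},\\
\pi_4&=x_{jl}-x_{jk}-x_{kl},&\nu_4&=x_{jk}-x_{jl}-x_{kl},\\
\pi_5&=x_{jl}-x_{ij}-x_{il}.
\end{aligned}
$$

It suffices to show $\sum(\nu_m)_+\le\sum(\pi_m)_+$. Each of the following is checked by adding $\tau(x)\ge0$ to the left side and using $x\ge0$:

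$$
\begin{gathered}
\nu_1\le\pi_2+\pi_4,\quad\nu_2\le\pi_3+\pi_5,\quad\nu_3\le\pi_1+\pi_3,\quad\nu_4\le\pi_1+\pi_2,\\
\nu_1+\nu_4\le\pi_2,\quad\nu_2+\nu_3\le\pi_3,\quad\nu_3+\nu_4\le\pi_1,\\
\nu_1+\nu_2\le0,\quad\nu_1+\nu_3\le0,\quad\nu_2+\nu_4\le0.
\end{gathered}
$$

By the last row, the set of $m$ with $\nu_m>0$ is empty, a singleton, or one of $\{1,4\}$, $\{2,3\}$, $\{3,4\}$. The first two rows settle the nonempty cases. ∎

**Lemma 4.** *The vector $x^{\mathcal L}$ is a metric. Hence it is optimal for the full QP and equals $d_F$ on free pairs.*

*Proof.* Let $x=x^{\mathcal L}$ and $g=g(x)$. Since $x$ satisfies all link inequalities, a must-link is never a short side of a violated inequality. Likewise, a can't-link with $d_p\le L$ is never the long side of one. Therefore

$$g_p\ge0\quad(p\in\mathcal M),\qquad g_p\le0\quad(p\in\mathcal C,\ d_p\le L).\tag{2}$$

We check that $x-\varepsilon g$ is feasible for $R(\mathcal L)$ for small $\varepsilon>0$. Only tight constraints matter.

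- Tight must-link and can't-link bounds are preserved by (2).
- If $x_p=0$, then $p$ is not the long side of a violated inequality, so $g_p\le0$.
- If a pull constraint is tight, then $x_{av}-x_{bv}=U=x_{ab}$. Lemma 3 and (2) give $g_{av}-g_{bv}\ge g_{ab}\ge0$.
- If a push constraint is tight, then $x_{av}+x_{bv}=L=x_{ab}$. They give $g_{av}+g_{bv}\le g_{ab}\le0$.

Optimality now implies $\sum_{p\text{ free}}(x_p-d_p)g_p\le0$. Each constrained pair also has $(x_p-d_p)g_p\le0$. This follows from (2) and (A1), except for can't-links with $d_p>L$, where $x_p=d_p$. As $\sigma(d)\le0$ for every $\sigma$,

$$0\ge\langle x-d,g\rangle=\sum_\sigma\sigma(x)_+\bigl(\sigma(x)-\sigma(d)\bigr)\ge\sum_\sigma\sigma(x)_+^2 .$$

So no triangle inequality is violated. ∎

### C Proof of Theorem 1

By Lemmas 1 and 4, we must compare $x^{\mathcal T}$ with $x^{\mathcal L}$.

**Sizes.** A group forms a near block with at most $nq+1\le2nq$ groups, which contain at most $2nq^2$ points. Thus $\mathcal S$ has at most $4nq^2C$ push inequalities, and at most $4nq^2M$ pull inequalities in near blocks. Each can't-link covers at most $4nq$ further blocks, and each of these has at most $4q(q-1)$ pull inequalities of tree edges. The total is at most

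$$4nq^2M+4nq^2C+16nq^2(q-1)C\le4nq^2(M+4qC).$$

In $\mathcal W$, each constraint is used with at most $2nr^2$ third points, and each gives at most two inequalities.

**Part (a).** If $M=0$, then $U$ plays no role, so assume $U=0$. Let $\mathcal T_1,\mathcal T_2$ be any two sets between $\mathcal S$ and $\mathcal L$, and put $x=x^{\mathcal T_1}$ and $y=x^{\mathcal T_2}$. Define the disjoint sets

$$
\begin{aligned}
P&=\{p:\ x_p\le t,\ x_p<y_p\},\\
P'&=\{p\text{ in a covered block}:\ x_p\ge L-t,\ x_p>y_p\}.
\end{aligned}
$$

Let $z$ be $1$ on $P$, $-1$ on $P'$, and $0$ elsewhere. We claim that for small $\varepsilon>0$, the vector $x+\varepsilon z$ is feasible for $R(\mathcal T_1)$ and $y-\varepsilon z$ is feasible for $R(\mathcal T_2)$.

By Lemma 2(i), $P$ lies in near blocks. By Lemma 2(ii), $x$ and $y$ are constant on each covered block. Hence $z$ is constant on every block, and all pull constraints are preserved. Since $x$ and $y$ are pinned, $z$ vanishes on constrained pairs. Nonnegativity is preserved because each changed coordinate moves toward its value in the other vector.

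It remains to check tight push constraints in which a leg $p$ decreases. Let $p'$ be the other leg.

- Suppose $x_p+x_{p'}=L$ and $p\in P'$. Then $x_{p'}\le t$, so $p'$ is in a near block. The constraint is therefore in $\mathcal S$, and $y$ satisfies it. Thus $y_{p'}\ge L-y_p>L-x_p=x_{p'}$, and $p'\in P$.
- Suppose $y_p+y_{p'}=L$ and $p\in P$. Then $p$ is in a near block, so the constraint is in $\mathcal S$ and the block of $p'$ is covered. Thus $x_{p'}\ge L-x_p$, which is at least $L-t$ and greater than $L-y_p=y_{p'}$. So $p'\in P'$.

In both cases $z_p+z_{p'}=0$, which proves the claim.

Optimality gives $\langle x-d,z\rangle\ge0\ge\langle y-d,z\rangle$. Hence

$$0\le\langle x-y,z\rangle=-\sum_{p\in P\cup P'}|x_p-y_p|,$$

and $P$ is empty. The same holds with $x$ and $y$ exchanged. So $x_p=y_p$ whenever $\min(x_p,y_p)\le t$. Taking $\mathcal T_1=\mathcal T$ and $\mathcal T_2=\mathcal L$ proves (a).

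**Part (b).** On a near wide block, $R(\mathcal T)$ and $R(\mathcal L)$ are the same problem, so their solutions agree. Any other wide block contains no near block. There $d$, $x^{\mathcal T}$ and $x^{\mathcal L}$ all exceed $t$, by Lemma 2(i). This gives I–IV.

**Part (c).** By (a), we may assume $U>0$. Put $\eta=2qU$ and $\kappa=\eta(2L+\eta)$. Fix $\mathcal T\in\{\mathcal S,\mathcal L\}$. Let $x=x^{\mathcal T}$, and let $y$ be the pinned optimum when $U$ is replaced by $0$. This replacement keeps the assumptions true and does not change $\mathcal S$ or $\mathcal L$. We show that every free pair satisfies

$$|x_p-y_p|\le4\sqrt{\kappa\ln(2r)}.\tag{3}$$

By (a), $\min(y_p,t)$ is the same for both choices of $\mathcal T$. Since $\kappa=4qU(L+qU)$, two applications of (3) then prove (c).

If $\mathcal T=\mathcal S$, an uncovered block contains no leg of a sampled inequality, so $x=y=d$ on its free pairs. Discard these blocks. Lemma 2(ii) applies to every remaining block, so on each one $y$ is constant and $x$ varies by at most $\eta$. On diagonal blocks, and on blocks containing a can't-link, that lemma and pinning give $|x-y|\le\eta$.

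Call the other blocks *plain*. All their pairs are free. Fix one wide block and let $\beta$ range over its plain blocks. Write $w_\beta=|\beta|$, denote block means by bars, and put $\delta_\beta=\bar x_\beta-\bar y_\beta$.

Sum the Karush–Kuhn–Tucker equations over $\beta$. The pull multipliers cancel, leaving

$$w_\beta(\bar x_\beta-\bar d_\beta)=\sum_{c\sim\beta}\lambda_c,\qquad w_\beta(\bar y_\beta-\bar d_\beta)=\sum_{c\sim\beta}\mu_c.\tag{4}$$

Here $c\sim\beta$ ranges over the push constraints with a leg in $\beta$ and the nonnegativity constraints in $\beta$. The multipliers $\lambda_c$ and $\mu_c$ are nonnegative, and vanish unless $c$ is tight at $x$ and at $y$, respectively. A tight $c\sim\beta$ forces some coordinate in $\beta$ to be at most $L$. So the two sums in (4) are at most $w_\beta(L+\eta)$ and $w_\beta L$, and

$$\sum_{c\sim\beta}(\lambda_c+\mu_c)\le w_\beta(2L+\eta).\tag{5}$$

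Let $m_c$ be the unweighted mean of $\delta_\beta$ over the one or two plain blocks with $c\sim\beta$. We claim

$$\lambda_c>0\ \Rightarrow\ m_c\le2\eta,\qquad\mu_c>0\ \Rightarrow\ m_c\ge-2\eta.\tag{6}$$

Suppose $c$ meets two plain blocks $\beta,\gamma$. If $\lambda_c>0$, then $\bar x_\beta+\bar x_\gamma\le L+2\eta$ and $\bar y_\beta+\bar y_\gamma\ge L$. If $\mu_c>0$, then $\bar y_\beta+\bar y_\gamma=L$ and $\bar x_\beta+\bar x_\gamma\ge L-2\eta$. Both cases give (6).

Suppose $c$ meets only one plain block $\beta$. If $c$ is a push constraint, its other leg cannot lie in a diagonal block, since $\beta$ would then contain the can't-link of $c$. So that leg lies in a block containing a can't-link, where $x\ge L-\eta$ and $y\ge L$. For either type of $c$, then, $\lambda_c>0$ forces some $x_p\le\eta$ in $\beta$, whence $\delta_\beta\le\bar x_\beta\le2\eta$. Similarly, $\mu_c>0$ forces $\bar y_\beta=0$, whence $\delta_\beta\ge0$. This proves (6).

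For $\theta\ge0$, let $F(\theta)=\sum_\beta w_\beta\cosh(\theta\delta_\beta)$. Use (4), the identity $\sinh a+\sinh b=\tanh\frac{a+b}2\,(\cosh a+\cosh b)$, and then (6) and (5):

$$
\begin{aligned}
F'(\theta)&=\sum_c(\lambda_c-\mu_c)\tanh(\theta m_c)\sum_{\beta:\,c\sim\beta}\cosh(\theta\delta_\beta)\\
&\le2\eta\theta\sum_c(\lambda_c+\mu_c)\sum_{\beta:\,c\sim\beta}\cosh(\theta\delta_\beta)\ \le\ 2\kappa\theta F(\theta).
\end{aligned}
$$

Since $F(0)\le r^2$, we obtain $\frac12e^{\theta|\delta_\beta|}\le F(\theta)\le r^2e^{\kappa\theta^2}$. Choosing $\theta=\sqrt{\ln(2r^2)/\kappa}$ gives $|\delta_\beta|\le2\sqrt{\kappa\ln(2r^2)}$.

Finally, $|x_p-y_p|\le\eta+|\delta_\beta|$ on $\beta$. As $\eta\le\sqrt\kappa$, $r\ge2$ and $1+2\sqrt2<4$, inequality (3) holds on all blocks. ∎

### D Proofs of the Corollaries

*Proof of Corollary 1.* If the only constraint is a must-link with $d_p<U$, both programs return $d$. In all other cases (A1) and (A2) hold. Let $x=x^{\mathcal T\cap\mathcal L}$. We show that $x$ satisfies the remaining inequalities of $\mathcal T$, so that it is optimal for $Q(\mathcal T)$.

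Let $M=0$. Then $d\le x\le\max(d,L)$, since moving a free coordinate to the nearest point of this interval preserves feasibility in $R(\mathcal T\cap\mathcal L)$ and decreases $f$. For a can't-link $ab$ it follows that

$$x_{av}\le\max(d_{av},L)\le\max(d_{ab},L)+d_{bv}\le x_{ab}+x_{bv}.$$

If $d_{ab}>L$, we also have $x_{ab}=d_{ab}\le x_{av}+x_{bv}$.

Now let the only constraint be a must-link $ab$. Then $x\ge\min(d,U)$, since raising a coordinate to this value preserves feasibility and decreases $f$. Hence $x_{av}+x_{bv}\ge\min(d_{av}+d_{bv},U)=U=x_{ab}$.

Apply Theorem 1(a) if $M=0$. If $M+C=1$, then $\mathcal S=\mathcal W$, and Theorem 1(b) applies. In both cases every member of $\mathcal S$ has a leg with small initial distance, so DistLQP enforces it. ∎

*Proof of Corollary 2.* Averaging triangle inequalities over three distinct groups shows that $\bar d$ is a metric, the triangles with two points in one group being immediate. Clearly $\bar d$ satisfies (A1) and (A2).

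Every feasible metric is constant on blocks and zero on diagonal blocks. On such vectors, replacing $d$ by $\bar d$ changes the all-pairs objective by a constant. The pinned optimum $x^{\mathcal L}$ for $\bar d$ is a feasible metric by Lemma 4. It minimizes the sum over free pairs, and by pinning it also minimizes each constrained term. So it equals $x^*$, and Theorem 1(a) applies.

A block that is near for $\bar d$ is near for $d$. Hence each group still forms at most $nq+1$ near blocks, which is all that the count in Section C uses. ∎

### E Proof of Theorem 2

Call $d$ *generic* if its coordinates and $1$ are linearly independent over $\mathbb Q$. Generic vectors are dense.

**Lemma 5.** *Let $U,L$ be rational, $d$ generic and $p$ free. Suppose $d_F(p)=\rho_0+\sum_e\rho_ed_e$ with rational coefficients, where $\rho_e\ne0$ for at least two pairs $e$. If $Q(\mathcal T)$ gives $d'_F(p)=d_F(p)$, then every pair $e$ with $\rho_e\ne0$ occurs in an inequality of $\mathcal T$.*

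*Proof.* Let $E$ be the set of free pairs occurring in $\mathcal T$. If $p\notin E$, then $d'_F(p)=d_p$, contradicting genericity. So $p\in E$. The vector $d'_F|_E$ is the nearest point to $d|_E$ in a rational polyhedron. It is therefore the orthogonal projection of $d|_E$ onto the affine hull of a face, which is a rational affine subspace. So $d'_F(p)$ lies in the rational span of $1$ and $\{d_e:e\in E\}$. Now compare coefficients. ∎

In each construction below, all triangle inequalities for $d$ are strict and no initial distance equals $t$. We derive a formula for $d_F$ that persists under small perturbations of $d$, and then take $d$ generic. Since an inequality involves three pairs, Lemma 5 bounds $|\mathcal T|$ below by a third of the number of pairs in the formulas. In (a)–(c), Lemma 4 lets us compute $d_F$ from $R(\mathcal L)$.

**Part (a).** All groups have $q$ points and are spanned by trees of must-links. Certain marked pairs have distance $2$, all others have distance $3$, and $t=3-1/(4q^2)$.

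For the first instance, take $nq+1$ groups. Mark one pair in each off-diagonal block so that each point lies in $n$ marked pairs. On each such block, $d_F$ is the block mean $3-1/q^2<t$. These means involve $\binom{nq+1}2q^2\ge nq^2M/2$ pairs.

For the second, take groups $A_i$, $A'_i$ and $B_{ij}$, where $1\le i\le k$ and $1\le j\le nq$. Put one can't-link between every $A_i$ and every $A'_l$, and set $L=6-1/(2q^2)$. Mark one pair in each $[A_i,B_{ij}]$, using each point of $A_i$ exactly $n$ times.

Fix $B=B_{ij}$. On the wide block between $B$ and the component containing the can't-links, the problem has one variable per block, with equal weights. Its constraints are $x[A_h,B]+x[A'_l,B]\ge L$ for all $h,l$. Set

$$x[A_i,B]=s=\frac{\bar d[A_i,B]+\sum_l\bigl(L-\bar d[A'_l,B]\bigr)}{k+1},\qquad x[A'_l,B]=L-s,$$

and leave the other blocks at their means. Before perturbation, $s<L-3<t$. So the constraints with $h\ne i$ are slack. Those with $h=i$ have positive multipliers $L-s-\bar d[A'_l,B]$, whose sum is $s-\bar d[A_i,B]$. Hence this is the optimum, also after a small perturbation. Over all $B_{ij}$, the small values $s$ involve $knq(k+1)q^2\ge nq^3C$ pairs.

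**Parts (b) and (c).** Let $C=2k$ and $L=6$. Take two stars of can't-links, $aa_1,\dots,aa_k$ and $bb_1,\dots,bb_k$. For (c), add a point $a'$ must-linked to $a$. Put $d=3$ inside each of the two components.

On the wide block between the components, define $x=3$, except that in (c) we put $x_{a'b}=3+U$ and $x_{a'b_1}=3-U$. This is feasible for that block of $R(\mathcal L)$. The tight constraints are all its push constraints not involving $a'$ and, in (c),

$$x_{a'b}+x_{a'b_1}\ge6,\qquad x_{a'b}-x_{ab}\le U,\qquad x_{ab_1}-x_{a'b_1}\le U.$$

Write each tight constraint as $\langle h_c,x\rangle\ge\text{constant}$, and define $d=x-\varepsilon\sum_ch_c$ on this wide block. For small $\varepsilon>0$ all distances lie in $(2,4)$, so $d$ is a metric. The vector $x$ is optimal, with a positive multiplier on every tight constraint.

The tight constraints connect a set $K$ of at least $(k+1)^2$ pairs. As equations on $K$, they define the line through $x$ with direction $\chi$. Here $\chi=1$ on $ab$ and the $a_ib_j$, and $\chi=-1$ on the $a_ib$ and $ab_j$. In (c), also $\chi_{a'b}=1$ and $\chi_{a'b_1}=-1$.

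After a small perturbation of $d$, its projection onto this line still has positive multipliers, and the other constraints remain slack. Thus

$$d_F(p)=x_p+\frac{\chi_p}{|K|}\sum_{e\in K}\chi_e(d_e-x_e)\qquad(p\in K).$$

Since $x$ is rational, reproducing any one of these values requires $|\mathcal T|\ge(k+1)^2/3\ge C^2/12$.

For (b), take $t=3-(k+\frac32)\varepsilon$. Before perturbation, $d_{ab}=3-2k\varepsilon$ and every other distance is at least $3-(k+1)\varepsilon$. So $ab$ is the only initially small pair, and $d_F(ab)=3>t$. Property III applies to it.

For (c), take $t=3-U/2$ and $\varepsilon$ sufficiently small. Then $a'b_1$ is the only initially small pair, and its final value is small. Property IV applies to it.

**Part (d).** Take points $a,b,c,v_0,\dots,v_k$, where $k=N-4\ge4$. Let $ab$ be a must-link and $ac$ a can't-link, with $U=0$, $L=3$ and $t=1.9$. All distances from $b$ are $10$, $d_{cv_0}=1$, and all others are $2$.

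A feasible metric has $x_{av}=x_{bv}$ and $x_{ac}=x_{bc}=:y$. Keep these equations and, among the other constraints, only $y\le x_{av}+x_{cv}$ for $v\in\{v_0,\dots,v_k\}$. Put $m_v=(d_{av}+d_{bv})/2$ and $s_v=m_v+d_{cv}$. For fixed $y$, the best choice is

$$x_{av}=m_v+\tfrac13(y-s_v)_+,\qquad x_{cv}=d_{cv}+\tfrac23(y-s_v)_+,\qquad x_{vv'}=d_{vv'}.$$

It remains to minimize $(y-d_{bc})^2+\frac23\sum_v(y-s_v)_+^2$. The minimizer is

$$y=\frac{3d_{bc}+2\sum_vs_v}{2k+5},$$

because before perturbation this equals $8+4/(2k+5)$, which exceeds $s_{v_0}=7$ and all other $s_v=8$.

The resulting values satisfy $8<y<8.4$, $6<x_{av}<6.5$, $1.6<x_{cv}<2.3$ and $x_{vv'}=2$. After identifying $a$ with $b$, the retained inequalities are tight, all other triangle inequalities are strict, and $y>L$. So these formulas solve the full QP, also after a small perturbation.

The only initially small pair is $cv_0$, and

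$$d_F(cv_0)=\frac53+\frac{8}{3(2k+5)}<1.9$$

before perturbation. Property IV therefore applies to it. Through $y$, its formula has nonzero coefficients on the $3k$ pairs $av_i$, $bv_i$, $cv_i$ with $i\ge1$. Lemma 5 gives $|\mathcal T|\ge k=N-4$. ∎
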